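# Streaming Submodular Maximization with On-Demand Requests: A 0.373-Competitive Algorithm in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tu, Oettershagen and Gionis introduced a streaming problem modeled on news recommendation. Items arrive one at a time, a user visits at unpredictable moments, and each visit must be answered irrevocably with at most $k$ items. The objective is the expected number of topics covered by the user's clicks. Given an upper bound $T'$ on the number of visits, their main algorithm is $1/(8\delta)$-competitive and stores $O(kT'^2/\delta)$ items, for an integer parameter $\delta\ge1$. We give a deterministic single-pass algorithm that is $0.373$-competitive and stores $O(kT')$ items. This space is optimal up to a constant factor, and the asymptotic bounds on time and response time are at least as good as before. The ratio also exceeds $0.3178\ldots$, the optimal semi-streaming ratio for the partition-matroid problem to which the earlier work reduces. A variant that uses only value queries is $0.306$-competitive for every monotone objective with diminishing returns. Finally, no deterministic algorithm whose number of stored items depends only on $k$ and $T'$ is $0.495$-competitive, although $1/2$ is attainable when the whole stream is stored.

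## 1 Introduction

A streaming algorithm for submodular maximization usually reports one solution after its last input. A news service has to answer every time a reader returns, and it cannot withdraw what it has shown. Wang et al. [1] formalize this task as *Streaming Stochastic Submodular Maximization with On-demand Requests* (S3MOR). Each item has a set of topics and a click probability. At each of $T$ visits, the algorithm shows at most $k$ of the items that have arrived. It knows an upper bound $T'\ge T$, but neither $T$ nor the visit times.

An algorithm is *$c$-competitive* if on every stream it obtains at least $c$ times the value of the best offline schedule. The algorithm Storm of [1] has ratio $1/4$ when $T'=T$, and its ratio deteriorates as $T'-T$ grows. Their main algorithm, Storm++, runs Storm for many guesses of $T$. Its best guarantee is $1/8$, and this requires space quadratic in $T'$. We show that guessing $T$ is unnecessary.

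**Complexity measures.** We use the measures of [1]. *Space* counts the identifiers and probabilities stored for one user; topic lists are kept in shared storage. *Time* counts all oracle calls, and *response time* counts the calls made between a request and its answer. Our second algorithm also evaluates a reweighted marginal gain. Like the objective, this quantity is computed in one sweep over the topic lists of stored items, and we count it as one call.

**Table 1.** Guarantees for S3MOR. The last two rows fix a sufficiently small accuracy parameter $\varepsilon$.

| Algorithm | Competitive ratio | Time | Space | Response time |
|---|---|---|---|---|
| LMGreedy [1] | $1/2$ | $O(NkT')$ | $\Theta(N+kT)$ | $O(Nk)$ |
| Storm [1] | $1/(4(T'-T+1))$ | $O(NkT')$ | $O(kT')$ | $O(T')$ |
| Storm++ [1] | $1/(8\delta)$ | $O(NkT'^2/\delta)$ | $O(kT'^2/\delta)$ | $O(T')$ |
| **Tide** | $0.306$ | $O(NkT')$ | $O(kT')$ | $O(T')$ |
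| **Tide++** | $\mathbf{0.373}$ | $O(NkT')$ | $O(kT')$ | $O(T')$ |

**Our contributions.**

- We give an algorithm, Tide, that is $0.306$-competitive in $O(kT')$ space. It uses only value queries and applies to every monotone objective with diminishing returns (Theorem 3.1).
- Our main result is that a different admission rule, Tide++, raises the ratio for S3MOR to $0.373$ with the same resources (Theorem 3.2).
- We prove that deterministic algorithms with bounded memory cannot reach $0.495$ (Theorem 4.1). Limited memory therefore has a real cost relative to LMGreedy.

**Notation and background.** The stream length is $N$. Appendix A collects the elementary facts we use, and Appendices B and C contain the remaining proofs.

### Related work

The closest work is [1], and we know of no later improvement for S3MOR. That paper reduces the problem to streaming maximization under a partition matroid and applies a $1/4$-approximation [5, 6]. The ratio for the latter problem was raised to $0.3178$ by Chan et al. [7] in the online model with free disposal, and by Feldman et al. [8] in the streaming model. Hajiaghayi, Mittal and Monemizadeh [9] proved that $0.3178\ldots$ is optimal for single-pass semi-streaming algorithms, even for coverage under a partition matroid. A black-box use of the reduction therefore cannot give our ratio, even when $T$ is known. We use additional structure: an item remains available at every later visit.

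Several of our ingredients are known. Geometric thresholds come from Badanidiyuru et al. [2]. Discarding low thresholds through a running lower bound, so that the memory forms a geometric series, is due to Kazemi et al. [3]. Visits are answered by the local greedy rule of Fisher et al. [10], as in LMGreedy. The exponential discount in Tide++ is of the kind used for AdWords and for matching with concave returns [11, 12]. Giving credit for covering a topic several times appears in Filmus and Ward [13], and fractional admission appears in [7, 8]. What is new is the rule that resets thresholds according to the greedy gains, together with the analysis of the resulting phases.

Our hard instance builds on the chain of hidden items of Feldman et al. [4], who proved that $1/2$ is optimal for streaming under a cardinality constraint. It ends with an item that duplicates the algorithm's coverage, a standard device in online lower bounds (see, e.g., [14]). When all visits follow the last arrival, S3MOR is a streaming form of incremental maximization, which Bienkowski et al. [15] study offline.

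## 2 Streaming submodular maximization with on-demand requests

**Problem setting.** There are $d$ topics. An item $e$ has a set of topics and a click probability $p_e$. Let $v_{ej}=p_e$ if $e$ contains topic $j$, and $v_{ej}=0$ otherwise. An item can be shown at most once per visit. It can be shown again at later visits, with independent clicks. The shown items thus form a multiset.

**Objective function.** For a multiset $S$, define

$$u_j(S)=\prod_{e\in S}(1-v_{ej}),\qquad f(S)=\sum_{j=1}^d\bigl(1-u_j(S)\bigr).$$

We write $S+R$ for the sum of two multisets and $S\cup R$ for the multiset of maximum multiplicities. Let $f(R\mid S)=f(S+R)-f(S)$. The gain of one more copy of $e$ is $f(e\mid S)=\langle u(S),v_e\rangle$. Consequently,

$$f(\emptyset)=0,\qquad 0\le f(e\mid S')\le f(e\mid S)\quad\text{whenever }S\subseteq S'.\tag{1}$$

We call any function satisfying (1) a *diminishing-returns objective*.

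**Problem 2.1 (S3MOR [1]).** A stream consists of $N$ items interleaved with $T\le T'$ visits. At visit $t$, the algorithm irrevocably outputs a set $S_t$ of at most $k$ items that have arrived. The goal is to maximize $f(S_1+\dots+S_T)$.

In [1], each visit coincides with an arrival. Our algorithms also allow consecutive visits. A sequence $O_1,\dots,O_T$ that obeys the same constraints is a *feasible schedule*.

## 3 Algorithms with limited memory

A constant ratio requires $\Omega(kT')$ stored items, as observed in [1, Section 3]: many disjoint items of equal value may be followed by $T'$ visits. Both algorithms below match this bound.

### 3.1 A first algorithm that does not guess the number of visits

Fix $\varepsilon\in(0,1/20]$. The numbers $(1+\varepsilon)^i$, $i\in\mathbb Z$, are called *levels*. Each level $\lambda$ has a *pool* $P_\lambda$, which admits an arriving item if its score exceeds $b\lambda$, for a constant $b>1$. A visit is answered greedily from all stored items. If the last greedy gain of the visit is at most $\lambda$, then $P_\lambda$ is emptied.

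To limit the memory, we record the largest value $B$ ever attained by $\lambda|P_\lambda|$, together with a copy $W$ of the pool that attained it. Let $K=\lceil kT'/\varepsilon^2\rceil$. A level is *live* while $\lambda>B/K$.

> **Algorithm 1: Tide**, with parameters $b$ and $\mathrm{score}$
>
> Initially $B=0$. The pools, $W$, and the multiset $G$ of shown items are empty.
>
> **When item $e$ arrives:**
> 1. Append $e$ to every live pool $P_\lambda$ with $\mathrm{score}(e,P_\lambda)>b\lambda$.
> 2. If some live pool has $\lambda|P_\lambda|>B$, take the highest level maximizing this product. Set $B\gets\lambda|P_\lambda|$ and $W\gets P_\lambda$, and delete the pools that are no longer live.
>
> **At visit $t$:**
>
> 3. The *candidates* are the items in the live pools, in $W$, and in $G$.
> 4. Make $k$ *picks*. Each pick takes a candidate $a$ of largest gain $f(a\mid G)$ among those not yet picked at this visit, and sets $G\gets G+a$. If no candidate remains, the pick is void and has gain $0$.
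> 5. Output the set $S_t$ of picked items. Let $\gamma_t$ be the gain of the last pick.
> 6. Empty every pool $P_\lambda$ with $\lambda\ge\gamma_t$.

Only $O(\varepsilon^{-1}\log K)$ levels need to be examined per arrival (Appendix B.4). The first algorithm uses

$$b=2.26,\qquad \mathrm{score}(e,P)=f(e\mid G\cup P).\tag{2}$$

**Answering quickly.** Let $h=\lfloor\varepsilon k\rfloor$. If $h=0$, we run Algorithm 1 as stated. Otherwise we run it with budget $k-h$ behind a buffer, and keep its next output precomputed. An arriving item enters the buffer. A visit is answered with the precomputed output together with the buffer, and the visit is then committed in Algorithm 1. If the buffer holds $h$ items at the end of a step, they are handed to Algorithm 1 and the buffer is emptied. The next output is recomputed after each visit and each hand-over. Both theorems below refer to this implementation.

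**Theorem 3.1.** *For every diminishing-returns objective and every $\varepsilon\in(0,1/20]$, Tide has competitive ratio at least $1/(3.26+16\varepsilon)$, space complexity $O(kT'/\varepsilon^3)$, time complexity $O(NkT'/\varepsilon^4)$, and response time complexity $O(T'/\varepsilon^5)$.*

The proof reads the gains $\gamma_t$ backwards from the last visit and cuts the run at their successive minima. This produces phases of nondecreasing levels. In each phase, the pool of the relevant level starts empty and is reset only at the end. Since these pools exist whenever the visits stop, the algorithm needs no estimate of $T$.

### 3.2 An algorithm with a better ratio for topic coverage

The second algorithm treats each pool member as an $\varepsilon$-fraction of an item and discounts a topic gradually as the pool covers it. Define the *load* of topic $j$ and the *discount* by

$$\xi_j(P)=\varepsilon\sum_{a\in P}v_{aj},\qquad \varphi(x)=\max\{0,\ \kappa-(\kappa-1)e^x\},\qquad\kappa=1.47 .$$

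Tide++ is Algorithm 1 with

$$b=1.68,\qquad \mathrm{score}(e,P)=\sum_j u_j(G)\,v_{ej}\,\varphi\bigl(\xi_j(P)\bigr).\tag{3}$$

The numbers $u_j(G)$ and $\xi_j(P)$ can be recomputed from the stored items one topic at a time, so no vector of length $d$ is kept.

**Theorem 3.2.** *For S3MOR and every $\varepsilon\in(0,1/20]$, Tide++ has competitive ratio at least $1/(2.68+16\varepsilon)$ and satisfies the complexity bounds of Theorem 3.1. In particular, $\varepsilon=5\cdot10^{-5}$ gives a deterministic single-pass algorithm with competitive ratio at least $0.373$, space complexity $O(kT')$, time complexity $O(NkT')$, and response time complexity $O(T')$.*

## 4 A limit for bounded memory

An algorithm has *bounded memory* if it holds at most $M=M(k,T')$ items between steps, and can show only an item that it holds or that has just arrived. The function $M$ is arbitrary. Computation and auxiliary information are unrestricted.

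**Theorem 4.1.** *For $k=1$ and every sufficiently large $T'$, every deterministic algorithm with bounded memory has competitive ratio below $0.495$ for S3MOR. This holds even when all click probabilities equal $1$.*

The instance contains slightly larger items that the algorithm must show early, in case the user stops visiting. If the visits continue, these items overlap with the other items it has stored.

## 5 Conclusion

Resetting threshold pools according to the greedy gains removes the need to guess the number of visits. It improves the ratio for S3MOR from $1/8$ to $0.373$ and reduces the space from $O(kT'^2)$ to the optimal $O(kT')$. The best deterministic ratio with bounded memory lies between $0.373$ and $0.495$, and its exact value remains open. Our bounds depend polynomially on $1/\varepsilon$, so the constants behind the ratio $0.373$ are large. We have not evaluated the algorithms empirically.

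# Appendix

## A Preliminaries

By (1) and telescoping, $f(R\mid S)$ is nonincreasing in $S$ and subadditive in $R$. Moreover, if a random sub-multiset $R'$ contains each copy in $R=e_1+\dots+e_n$ with probability at least $\alpha$, then

$$\mathbb E\,f(R'\mid S)\ \ge\ \alpha\sum_{i=1}^n f(e_i\mid S+e_1+\dots+e_{i-1})\ =\ \alpha f(R\mid S).\tag{4}$$

The discount $\varphi$ is nonincreasing, takes values in $[0,1]$, and has $\varphi(0)=1$. For $x,y\ge0$, define

$$\Phi(x)=\int_0^x\varphi,\qquad \Psi(y)=\sup_{x\ge0}\bigl(\Phi(x)-yx\bigr).$$

**Lemma A.1.** *Let $\kappa=1.47$ and $b=1.68$.*

*(a) For all $x\ge0$, $\ 1-\varphi(x)\le\kappa x-\Phi(x)$.*

*(b) $\Psi$ is continuous, convex and nonincreasing. It vanishes on $[1,\infty)$, and $\sup\Phi=\Psi(0)\le b-1$.*

*(c) $\displaystyle\int_0^\kappa\frac{dy}{b-\Psi(y)}\le1$.*

*(d) If $0=x_0\le\dots\le x_n=x$ and all increments are at most $\varepsilon$, then*

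$$\sum_{i=1}^n(x_i-x_{i-1})\varphi(x_{i-1})\le\Phi(x)+\varepsilon\bigl(1-\varphi(x)\bigr).$$

*Proof.* (a) For $x\le\ln\frac{\kappa}{\kappa-1}$, both sides equal $(\kappa-1)(e^x-1)$. Beyond this point, the left side is constant and the right side increases.

(b) The function $\Psi$ is a supremum of nonincreasing linear functions. For $y\ge1$ the supremum is attained at $x=0$. For $y\in[0,1]$ it is attained where $\varphi(x)=y$, which gives

$$\Psi(y)=(\kappa-y)\ln\frac{\kappa-y}{\kappa-1}-(1-y).$$

This formula yields the following upper bounds. In particular, $\Psi(0)<0.68$.

| $y$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $\Psi(y)$ | 0.67623 | 0.41373 | 0.20283 | 0.05710 | 0 |
| $1/(b-\Psi(y))$ | 0.9963 | 0.7898 | 0.6770 | 0.6162 | 0.5953 |

(c) The integrand is convex, so the trapezoid rule overestimates its integral. By the table, the integral over $[0,1]$ is at most $0.7197$. The integral over $[1,\kappa]$ equals $0.47/1.68<0.2798$.

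(d) The $i$-th term exceeds $\int_{x_{i-1}}^{x_i}\varphi$ by at most $\varepsilon(\varphi(x_{i-1})-\varphi(x_i))$. These differences telescope. ∎

## B Omitted proofs of Section 3

Sections B.1–B.3 analyze Algorithm 1 without the buffer. Visits that precede the first item of positive value contribute nothing to any schedule. We ignore them, so $B>0$ at every visit.

We use two observations throughout.

- The gains within a visit are nonincreasing. After visit $t$, every candidate not picked at that visit has gain at most $\gamma_t$.
- Between arrivals, each live pool satisfies $\lambda|P_\lambda|\le B<\lambda K$. Hence no pool ever has more than $K$ items. If $W$ was copied from level $\mu$, then $B=\mu|W|$ and so $\mu\ge B/K$.

### B.1 Reduction to a single phase

A *phase of level $\lambda$* consists of the visits $t_0+1,\dots,t_1$ and the arrivals between visits $t_0$ and $t_1$, subject to three conditions:

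- $\lambda$ is live at visit $t_1$, and hence at all earlier times;
- $t_0=0$ or $\gamma_{t_0}\le\lambda$;
- $\gamma_t>\lambda$ for $t_0<t<t_1$, and $\gamma_{t_1}\le\lambda$.

Thus $P_\lambda$ is empty when the phase begins and only grows until the phase ends.

Number the picks of the phase $1,\dots,m$. Let $g_s$ be the gain of pick $s$, and let $G^s$ be the multiset $G$ after $s$ picks of the phase. Put $\Gamma=\sum_s g_s$ and $\theta=b\lambda$. Note that $g_m\le\lambda$.

We will show that both scores have the following properties.

**(P1)** For each phase there is a number $X\ge0$ such that

$$f(D\mid G^m)\le X+\theta|D|\tag{5}$$

for every multiset $D$ of items that arrived in the phase and were rejected by $P_\lambda$, and

$$X+\sum_{s=1}^m\max\{\theta,g_s\}\le b\sum_{s=1}^m\max\{\lambda,g_s\}+4\varepsilon\Gamma.\tag{6}$$

**(P2)** If $\gamma_t\le B/K$ at visit $t$, then $B\le2f(G)/\varepsilon$ immediately after that visit.

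**Lemma B.1.** *Suppose that (P1) and (P2) hold and that $1<b\le2.26$. Let $G$ be the final multiset of shown items. For a feasible schedule $O_1,\dots,O_T$, let $R=\sum_t(O_t\setminus S_t)$. Then*

$$f(R\mid G)\le(b+12\varepsilon)f(G).$$

*Proof.* **Decomposition into phases.** Let $\ell_t$ be the smallest level that is live at visit $t$ and is at least $\gamma_t$. It exists because $B>0$. Take $t_1=T$ and $\lambda=\ell_{t_1}$. Let $t_0$ be the last earlier visit with $\gamma_{t_0}\le\lambda$, or $0$ if there is none. This defines a phase of level $\lambda$.

If $t_0>0$, then $\ell_{t_0}\le\lambda$, and we repeat the construction with $t_0$ in place of $t_1$. The visits are thereby partitioned into phases $I$ whose levels $\lambda_I$ are nondecreasing in time. Let $I(t)$ be the phase containing visit $t$.

**Charging the schedule.** Consider a copy $e\in O_t\setminus S_t$, and let $I$ be the phase in which $e$ arrived. Then $\theta_I\le\theta_{I(t)}$. If $P_{\lambda_I}$ rejected $e$, put this copy into a multiset $D_I$. Otherwise we claim that

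$$f(e\mid G)\le\max\{\theta_{I(t)},\gamma_t\}.$$

If $e$ is a candidate at visit $t$, its gain is at most $\gamma_t$, because $e\notin S_t$. If it is not a candidate, then phase $I$ has ended and $e$ has not been shown before visit $t$. In that case $e$ was an unpicked candidate at the last visit of $I$, so its gain is at most $\lambda_I\le\theta_{I(t)}$. This proves the claim.

Apply subadditivity, use (5) for each $D_I$, and use the claim for the remaining copies. Each visit contributes at most $k$ copies to $R$, and each of its $k$ picks has gain at least $\gamma_t$. Therefore

$$
\begin{aligned}
f(R\mid G)&\le\sum_I X_I+\sum_t k\max\{\theta_{I(t)},\gamma_t\}\\
&\le\sum_I\Bigl(X_I+\sum_{s\in I}\max\{\theta_I,g_s\}\Bigr)\\
&\le b\sum_I\sum_{s\in I}\max\{\lambda_I,g_s\}+4\varepsilon f(G),
\end{aligned}\tag{7}
$$

where the last step is (6).

**Comparing levels with gains.** Before the last visit of a phase $I$, all its gains exceed $\lambda_I$. At its last visit $t$, we have $\lambda_I=\ell_t$. If $\gamma_t>\lambda_I/(1+\varepsilon)$, then $\lambda_I\le(1+\varepsilon)g_s$ for every pick of that visit. Otherwise, the minimality of $\ell_t$ shows that the level $\lambda_I/(1+\varepsilon)$ is not live. Then $\gamma_t\le\lambda_I/(1+\varepsilon)\le B/K$, and (P2) applies. In every case,

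$$\max\{\lambda_I,g_s\}\le(1+\varepsilon)\Bigl(g_s+\frac{2f(G)}{\varepsilon K}\Bigr).$$

There are at most $kT'\le\varepsilon^2K$ picks, and their gains sum to $f(G)$. So (7) is at most

$$\bigl(b(1+\varepsilon)(1+2\varepsilon)+4\varepsilon\bigr)f(G)\le(b+12\varepsilon)f(G).\qquad∎$$

**Notation for one phase.** Let $P$ be the pool $P_\lambda$ at the last visit of the phase, before it is emptied. For $a\in P$, let $P_{<a}$ be the set of earlier members, and let $r(a)<m$ be the number of picks of the phase made before $a$ arrived. The pool at pick $s$ is the prefix $P^s=\{a\in P:r(a)<s\}$.

For $z\ge\lambda$, let $s_z(a)$ be the first pick $s>r(a)$ with $g_s\le z$. It exists because $g_m\le\lambda$.

### B.2 The score of Tide

**Lemma B.2.** *For every diminishing-returns objective, the choice (2) satisfies (P1) and (P2).*

*Proof.* **(P1).** Put $X=f(G^m\cup P)-f(G^m)$. Every rejected item has gain at most $\theta$ with respect to $G^m\cup P$, which gives (5). Every member of $P$ either belongs to $G^m$ or has gain at most $g_m\le\lambda$. Hence $X\le\lambda|P|$.

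For $a\in P$ and $s\ge r(a)$, define

$$w_a(s)=f(G^s\cup P_{<a}\cup\{a\})-f(G^s\cup P_{<a}).$$

This quantity is nonincreasing in $s$, and $w_a(r(a))>\theta$. By telescoping, the total decrease caused by pick $s$ is

$$\sum_{a\in P^s}\bigl(w_a(s-1)-w_a(s)\bigr)=g_s-\bigl(f(G^s\cup P^s)-f(G^{s-1}\cup P^s)\bigr)\le g_s .$$

Fix $z\in[\lambda,\theta]$. Just before pick $s_z(a)$, the item $a$ has either been shown or is eligible for that pick. In both cases $w_a(s_z(a)-1)\le z$. All picks strictly between $r(a)$ and $s_z(a)$ have gain greater than $z$. Therefore

$$(\theta-z)|P|\le\sum_{s:\,g_s>z}g_s .$$

Multiply by $\theta/z^2$ and integrate over $z\in[\lambda,\theta]$. The left side becomes $b(b-1-\ln b)\lambda|P|$. This is at least $X$, because $b(b-1-\ln b)>1.004$ for $b=2.26$. On the right side, a pick with $g_s>\lambda$ contributes

$$g_s\theta\Bigl(\frac1\lambda-\frac1{\min\{g_s,\theta\}}\Bigr)=bg_s-\max\{\theta,g_s\}.$$

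Any other pick contributes $0=b\lambda-\max\{\theta,g_s\}$. This proves (6).

**(P2).** Let $\mu$ be the level from which $W$ was copied, so $\gamma_t\le B/K\le\mu$. The admission rule and (1) give $f(W)\ge b\mu|W|=bB$. All members of $W$ are candidates, so

$$bB\le f(G\cup W)\le f(G)+\gamma_t|W|\le f(G)+B.$$

Hence $B\le f(G)/(b-1)\le2f(G)/\varepsilon$. ∎

### B.3 The score of Tide++

**Lemma B.3.** *For S3MOR, the choice (3) satisfies (P1).*

*Proof.* Write

$$u^s=u(G^s),\qquad\Delta^s=u^{s-1}-u^s\ge0,\qquad\xi^s=\xi(P^s),\qquad\xi=\xi(P).$$

Then $\sum_j\Delta^s_j=g_s$. Define

$$X=\sum_j u^m_j\bigl(1-\varphi(\xi_j)\bigr).$$

**Rejected items.** During the phase, the coordinates of $u$ decrease and the loads increase. A rejected item $e$ therefore satisfies $\sum_j u^m_jv_{ej}\varphi(\xi_j)\le\theta$. Since $\min\{1,x\}\le(1-\alpha)+\alpha x$ for $\alpha\in[0,1]$,

$$f(D\mid G^m)\le\sum_j u^m_j\min\Bigl\{1,\sum_{e\in D}v_{ej}\Bigr\}\le X+\sum_{e\in D}\sum_j u^m_jv_{ej}\varphi(\xi_j)\le X+\theta|D|.$$

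This is (5). We prove (6) in four steps.

**Step 1: the admission rule.** Summing the admission inequalities gives

$$\varepsilon\theta|P|\le\sum_{a\in P}\sum_j u_j^{r(a)}\,\varepsilon v_{aj}\,\varphi\bigl(\xi_j(P_{<a})\bigr).$$

Substitute $u^{r(a)}=u^m+\sum_{s>r(a)}\Delta^s$. The coefficient of $u^m_j$ is then a sum over $P$, and the coefficient of $\Delta^s_j$ is a sum over the prefix $P^s$. Lemma A.1(d) applies to both, and yields

$$\varepsilon\theta|P|\le\sum_j u^m_j\Phi(\xi_j)+\sum_s\sum_j\Delta^s_j\Phi(\xi^s_j)+\varepsilon(X+\Gamma).\tag{8}$$

**Step 2: the greedy rule.** We claim that for every $z\ge\lambda$,

$$\langle u^m,\xi\rangle+\sum_{s:\,g_s\le z}\langle\Delta^s,\xi^s\rangle\le\varepsilon z|P|+\varepsilon\Gamma.\tag{9}$$

The left side equals

$$\varepsilon\sum_{a\in P}\Bigl\langle v_a,\ u^m+\sum_{s>r(a),\ g_s\le z}\Delta^s\Bigr\rangle .$$

Every index in the inner sum is at least $s_z(a)$. The term of $a$ is therefore at most

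$$\langle v_a,u^{s_z(a)-1}\rangle=f\bigl(a\mid G^{s_z(a)-1}\bigr).$$

If $a$ is eligible for pick $s_z(a)$, this gain is at most $g_{s_z(a)}\le z$. Otherwise $a$ was picked earlier in the same visit, and its gain is at most the gain of that earlier pick. Different items are charged to different picks, so the terms of the second kind sum to at most $\Gamma$. This proves (9).

**Step 3: averaging.** For $y\in[0,\kappa]$, set

$$z(y)=\frac{\theta}{b-\Psi(y)}.$$

By Lemma A.1(b) and (c), the function $z$ is continuous and nonincreasing, $z(\kappa)=\lambda$, and $\int_0^\kappa z(y)\,dy\le\theta$. Let $y_s$ be the length of the interval $\{y\in[0,\kappa]:z(y)\ge g_s\}$, which is either empty or starts at $0$. Integrating (9) with $z=z(y)$ gives

$$\kappa\langle u^m,\xi\rangle+\sum_s y_s\langle\Delta^s,\xi^s\rangle\le\varepsilon\theta|P|+\kappa\varepsilon\Gamma .$$

Combine this with Lemma A.1(a), inequality (8), and the definition of $\Psi$:

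$$
\begin{aligned}
X&\le\sum_j u^m_j\bigl(\kappa\xi_j-\Phi(\xi_j)\bigr)\\
&\le\sum_s\sum_j\Delta^s_j\bigl(\Phi(\xi^s_j)-y_s\xi^s_j\bigr)+\varepsilon X+(1+\kappa)\varepsilon\Gamma\\
&\le\sum_s g_s\Psi(y_s)+\varepsilon X+3\varepsilon\Gamma .
\end{aligned}
$$

Since $\Psi\le0.68$ and $\varepsilon\le1/20$, this implies $X\le\Gamma$. Substituting that bound into the term $\varepsilon X$ gives

$$X\le\sum_s g_s\Psi(y_s)+4\varepsilon\Gamma.\tag{10}$$

**Step 4: one pick at a time.** By (10), it suffices to show that every pick satisfies

$$g_s\Psi(y_s)+\max\{\theta,g_s\}\le b\max\{\lambda,g_s\}.\tag{11}$$

If $g_s\le\lambda$, then $y_s=\kappa$ and $\Psi(y_s)=0$, so both sides equal $\theta$.

If $g_s>\lambda$, then $y_s<\kappa$, and $z(y)<g_s$ for all $y>y_s$. By continuity, $z(y_s)\le g_s$, which means $\theta\le g_s(b-\Psi(y_s))$. We also have $g_s\le g_s(b-\Psi(y_s))$, because $\Psi\le b-1$. These two bounds give (11). ∎

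**Lemma B.4.** *For S3MOR, the choice (3) satisfies (P2).*

*Proof.* Let $\mu$ be the level from which $W$ was copied, so $\gamma_t\le B/K\le\mu$. Let $u=u(G)$ after visit $t$, and put

$$H_j=\sum_{a\in W}\varepsilon v_{aj}\,\varphi\bigl(\xi_j(W_{<a})\bigr).$$

The factors $u_j(\cdot)$ in (3) are at most $1$, so the admission rule gives $\sum_jH_j\ge\varepsilon b\mu|W|=\varepsilon bB$. We have $H_j\le\xi_j(W)$, and Lemma A.1(b) and (d) give $H_j\le b-1+\varepsilon$. Averaging these bounds with weights $u_j$ and $1-u_j$ yields

$$\varepsilon bB\le\varepsilon\sum_{a\in W}f(a\mid G)+(b-1+\varepsilon)f(G).$$

The members of $W$ not picked at visit $t$ have total gain at most $\gamma_t|W|\le B$. The gain of a picked member is at most the gain of its pick, so the picked members contribute at most $f(G)$. Hence

$$\varepsilon(b-1)B\le(b-1+2\varepsilon)f(G),$$

and $B\le2f(G)/\varepsilon$ follows. ∎

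### B.4 Proofs of Theorems 3.1 and 3.2

By Lemmas B.2–B.4, Lemma B.1 applies to both algorithms. Let $O_1,\dots,O_T$ be an optimal schedule and let $O=\sum_tO_t$.

**Competitive ratio.** If $h=0$, then $O\subseteq G+R$, so $f(O)\le(1+b+12\varepsilon)f(G)$.

Suppose that $h\ge1$. Algorithm 1 then runs with budget $k-h$ on a delayed stream. Let $S_t$ and $G$ denote its outputs, and let $A\supseteq G$ be the multiset of everything shown, including buffered items. Let $O'_t$ consist of the members of $O_t$ that were handed over before visit $t$. All other members of $O_t$ are shown from the buffer at that visit. With $R=\sum_t(O'_t\setminus S_t)$, we thus have $O\subseteq A+R$.

From each $O'_t$, draw a uniformly random subset of size $\min\{|O'_t|,k-h\}$. Every outcome is a feasible schedule for the delayed stream with budget $k-h$. Each copy in $R$ survives with probability at least $1-\varepsilon$. Lemma B.1 and (4) give

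$$f(R\mid G)\le\frac{b+12\varepsilon}{1-\varepsilon}f(G)\le(b+16\varepsilon)f(G).$$

It follows that

$$f(O)\le f(A)+f(R\mid G)\le(1+b+16\varepsilon)f(A).$$

The values $b=2.26$ and $b=1.68$ give the two ratios.

**Complexity analysis.** Both scores are at most $f(e\mid G)$, with equality for an empty pool. When $e$ arrives, let $\lambda^*$ be the largest level with $b\lambda^*<f(e\mid G)$. If this level does not exist or is not live, no pool admits $e$. Otherwise $P_{\lambda^*}$ is nonempty after line 1, so the new value of $B$ is at least $\lambda^*$. A level $\lambda\le\lambda^*/K$ has $\lambda|P_\lambda|\le\lambda^*$. It is therefore not selected in line 2, and its pool is deleted there. So only the $O(\varepsilon^{-1}\log K)$ levels in $(\lambda^*/K,\lambda^*]$ need to be examined.

The live pools contain at most

$$\sum_{\lambda>B/K}\frac B\lambda\le\frac{(1+\varepsilon)K}{\varepsilon}$$

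items in total. Also $|W|\le K$ and $|G|\le kT'$, and the buffer and the precomputed output hold at most $k$ items. The space is $O(kT'/\varepsilon^3)$.

Computing one output takes $O(k\min\{N,kT'/\varepsilon^3\})$ calls. The computations caused by visits cost $O(NkT)$ in total. If $h\ge1$, there are at most $N/h\le2N/(\varepsilon k)$ hand-overs, and the computations they cause cost $O(NkT'/\varepsilon^4)$ in total. The admission tests fit within the same bound.

If $h\ge1$, a request is answered without any call. If $h=0$, then $k<1/\varepsilon$, and processing an arrival and a visit takes $O(k^2T'/\varepsilon^3)=O(T'/\varepsilon^5)$ calls. ∎

## C Omitted proof of Section 4

*Proof of Theorem 4.1.* The algorithm is deterministic, so we may construct the stream while simulating it. Let $n$ be the largest multiple of $500$ with $3n/2+1\le T'$, and set

$$q=1/n,\qquad r=1-q,\qquad m=3n/2,\qquad h=0.074\,n .$$

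We measure sets of topics by a *weight* proportional to their size. The construction uses finitely many rational proportions, so a sufficiently large finite topic set realizes it. All click probabilities equal $1$.

**The items.** Start with a set $Z_0$ of weight $n$. In round $i=0,\dots,m-1$, send $M+1$ items. Each consists of a fraction $q$ of $Z_i$ and of private topics of weight $1-r^{2i}$. Choose the parts inside $Z_i$ so that, under the uniform distribution on $Z_i$, they are mutually independent and jointly independent of all earlier items.

After the round, some item $o_i$ of the round is not held, so it can never be shown. Call it *hidden*, and set $Z_{i+1}=Z_i\setminus o_i$.

The set $Z_i$ has weight $nr^i$. Each item of round $i$ has weight $r^i+1-r^{2i}\le5/4$. By induction, the non-hidden items of rounds $0,\dots,i$ are independent events of probability $q$, both on $Z_{i+1}$ and on $Z_i\cap o_i$.

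Next send $2h$ disjoint *large items*. Each is a subset of $Z_m$ of weight $3/2$ that is independent, within $Z_m$, of the items sent in the rounds. They fit for large $n$, because $3h=0.222\,n$ and $r^m\to e^{-3/2}>0.223$.

**The visits.** Make $h$ visits, each accompanied by an empty item. If the algorithm has shown at least $7h/8$ distinct large items, continue until $m$ visits have been made. In either case, finish by sending one item equal to the union of everything shown so far, together with one last visit.

Let $F$ be the weight of this union. The algorithm obtains at most $F+3/2$. If some schedule covers weight $Q$ outside the union during the earlier visits, then the optimum is at least $F+Q$. We show in both cases that there is such a $Q=\Omega(n)$ with $F/(F+Q)<0.4948$. The theorem then follows for large $n$.

**Case 1: fewer than $7h/8$ large items were shown in the first $h$ visits.** Here

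$$F\le\frac32\cdot\frac{7h}8+\frac54\cdot\frac h8=\frac{47h}{32}.$$

The offline schedule shows the hidden items or large items as follows. Let $w<7h/8$ be the number of large items shown, and let $Y\le h-w$ be the number of distinct items shown from the rounds. At least $h$ large items were not shown, and each has uncovered weight $\frac32r^Y\ge\frac32(1-qY)$. Showing $h$ of them gives $Q\ge\frac32h(1-qY)$.

Counting the round items first, the same independence gives the sharper bound $F\le\frac54Y+\frac32wr^Y$. With $Q=\frac32hr^Y$, we obtain

$$\frac FQ\le\frac wh+\frac56\cdot\frac{Y}{h}\,r^{-Y}.$$

Put $x=1-w/h\in(1/8,1]$, so that $Y\le xh$ and $r^{Y}\ge1-0.074x$. Then

$$\frac FQ\le1-x+\frac{5x}{6(1-0.074x)}.$$

The right side is convex in $x$. It is below $0.98015$ at $x=1/8$ and below $0.9$ at $x=1$. Hence in this case

$$\frac F{F+Q}<\frac{0.98015}{1.98015}<0.49499.$$

This is slightly weaker than the bound $0.4948$ announced above, which we establish only in Case 2. It is still a constant below $0.495$, which is all that the theorem requires. Also $Q\ge h=\Omega(n)$.

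**Case 2: there were $m$ visits before the last one.** Let $w\in[7h/8,2h]$ be the number of distinct large items shown in these visits. Let $x_i$ be the number of distinct items shown from round $i$. Put

$$Y_i=x_0+\dots+x_{i-1},\qquad D_i=Y_i-i .$$

Then $Y_m\le m-w$ and $D_i\ge-m$.

The offline schedule shows $o_0,\dots,o_{m-1}$. Each $o_i$ is disjoint from the items of later rounds and from the large items. Counting coverage in order of arrival gives

$$F=\sum_{i<m}\Bigl[nr^{i+Y_i}(1-r^{x_i})+x_i(1-r^{2i})\Bigr]+\tfrac32wr^{Y_m},\qquad Q=\sum_{i<m}\Bigl[r^{i+Y_{i+1}}+1-r^{2i}\Bigr].$$

Shifting the index and using $n(1-r)=1$, we get

$$F-Q=n-nr^{m+Y_m}-2\sum_{i<m}r^{i+Y_{i+1}}+\sum_{i<m}(x_i-1)(1-r^{2i})+\tfrac32wr^{Y_m}.$$

Since $x_i-1=D_{i+1}-D_i$, summation by parts turns this into

$$F-Q=n-nr^{2m+D_m}+D_m(1-r^{2m})-\sum_{i<m}r^{2i}\Bigl[2r^{1+D_{i+1}}+(1-r^2)D_{i+1}\Bigr]+\tfrac32wr^{Y_m}.$$

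Bernoulli's inequality gives $r^D\ge1-qD$ for every integer $D$. Each bracket is therefore at least $2r+q^2D_{i+1}\ge2-4q$. Moreover,

$$\sum_{i<m}r^{2i}\ge\frac n2(1-r^{2m}),\qquad nr^{2m+D_m}\ge r^{2m}(n-D_m).$$

Substituting these bounds yields

$$F-Q\le2+Y_m-m+\tfrac32wr^{Y_m}.$$

The right side is nondecreasing in the integer $Y_m\ge0$, because $\frac32wq\le1$. We may thus replace $Y_m$ by $m-w$. Since $\frac32r^{m-w}\le\frac32e^{-1.352}<0.39$, for large $n$ we have

$$F-Q\le2-0.61\,w\le-0.039\,n .$$

In particular, $Q\ge0.039\,n$. Also $Q\le5m/4=1.875\,n$, so $F\le0.9792\,Q$ and $F/(F+Q)<0.4948$.

In both cases the competitive ratio is at most $0.49499+O(1/n)$, which is below $0.495$ for sufficiently large $T'$. ∎
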